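# A sharp harmonic threshold for the feasibility test of a primal–dual augmented Lagrangian algorithm on analytic problems

Claude

*Autonomous unpublished manuscript*

The augmented Lagrangian algorithm of Armand and Omheni may keep its penalty parameter unchanged when the constraint violation decreases up to an additive relaxation $\zeta_k$. We ask how large this relaxation can be. Suppose that the data are real analytic, the primal iterates are bounded and the subproblems are solved to first-order stationarity with errors $\mathrm O(k^{-1-\gamma})$, $\gamma>0$. For $\zeta_k=1/(k+1)$, we prove that the penalty parameter tends to zero or the whole multiplier sequence converges, possibly along a path of infinite length. No convexity, constraint qualification or second-order condition is assumed. The statement fails for $\zeta_k=(k+1)^{-q}$ with any $0<q<1$, and it fails for $C^\infty$ data. If moreover the subproblems are solved globally and the value function is weakly convex, then, under a suitable penalty update, the penalty parameter settles if and only if a multiplier of the convexified problem exists. This equivalence holds for $q=1$ and for no other exponent.

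**Keywords:** equality constrained minimization; augmented Lagrangian method; convergence of multipliers; penalty parameter; o-minimal structure

**AMS Subject Classification:** 90C26; 90C30; 03C64

## 1. Introduction

We are concerned with the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0,\tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. For a multiplier estimate $\lambda$ and a penalty parameter $\sigma>0$, its augmented Lagrangian is

$$\mathcal L_\sigma(x,\lambda)=f(x)+\lambda^\top c(x)+\frac1{2\sigma}\|c(x)\|^2 .$$

Write $g$ for the gradient of $f$ and $A$ for the transposed Jacobian of $c$. The stationary points of $\mathcal L_\sigma(\cdot,\lambda)$ correspond to the zeros $w=(x,y)$ of

$$\Phi(w,\lambda,\sigma)=\begin{pmatrix}g(x)+A(x)y\\ c(x)+\sigma(\lambda-y)\end{pmatrix}.$$

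Armand and Omheni [3] solve a sequence of these systems approximately. When a feasibility test succeeds, they set $\lambda=y$, without any safeguard, and may leave $\sigma$ unchanged. Classical tests [1,7] ask for a geometric decrease of $\|c\|$, whereas theirs allows an additive relaxation $\zeta_k\to0$. Their code SPDOPT-AL-LIN uses $\zeta_k=1/(k+1)$.

With a classical test, a penalty parameter that stays away from zero is informative. The increments $c/\sigma$ of the multiplier are then summable, so unsafeguarded multipliers converge and the limit points satisfy the optimality conditions. This argument is lost when $\sum\zeta_k=\infty$. It is asserted in [3, Theorem 3.3(i)] that unbounded multipliers still force $\sigma$ to zero. The proof there establishes the other half of that item, on rank deficiency, and Example 5.2 below shows that the assertion on $\sigma$ is false for general $\zeta_k$. How much can the test be relaxed before a stable penalty parameter stops implying that the multipliers converge?

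Convergence of the multipliers is known under convexity [18], and locally under second-order sufficiency [11], noncriticality [13] or variational sufficiency [19]. The Kurdyka–Łojasiewicz analysis of [5] uses a uniform regularity condition and a decreasing Lyapunov function. Safeguarded methods have bounded multipliers under error bound conditions on the constraints [2,14]; see [4] for a recent account of safeguarding. For globally solved subproblems, Dolgopolik [8] shows that multipliers and penalty weights can both be bounded only if a dual solution exists. To our knowledge, no available result treats a nonsummable relaxation on a degenerate nonconvex problem, with iterates that are only approximately stationary.

Our results, all for bounded primal iterates, are the following.

- For analytic data, tolerances $\mathrm O(k^{-1-\gamma})$ and $\zeta_k=\mathrm O(1/k)$, the multipliers converge unless the penalty parameter tends to zero (Theorem 3.4). Their boundedness and the existence of a Lagrange multiplier are part of the conclusion.
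- A nonincreasing relaxation with $\zeta_k=\Omega(1/k)$ gives this guarantee on all analytic problems exactly when $\zeta_k=\mathrm O(k^{-q})$ for every $q<1$ (Theorem 5.1).
- The guarantee extends to data definable in an o-minimal structure exactly when that structure is polynomially bounded (Theorem 3.4 and Example 5.4).
- For analytic data, globally solved subproblems, a weakly convex value function and a penalty update like that of SPDOPT-AL-LIN, the harmonic test detects whether a multiplier of the convexified problem exists. No other power of $k$ does so (Theorem 4.2 and Example 5.3).

The idea of following a sequence through its projections onto strata comes from the work of Lai and Song [15] and Chzhen and Schechtman [6] on subgradient methods. In particular, [15] proves that bounded subgradient sequences with steps of order $1/k$ converge in polynomially bounded structures. That proof bounds the motion by the variation of an objective function. Here no such function is available, since consecutive iterates may lie on unrelated branches of stationary points.

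Section 2 recalls the algorithm. Section 3 proves the convergence of the multipliers and Section 4 studies the penalty parameter. Section 5 shows that the results are sharp.

### 1.1 *Notation*

Norms are Euclidean, and $d(y,Z)$ is the distance from $y$ to $Z$, with $d(y,\emptyset)=\infty$. The tangent space of a manifold $M$ at $y$ is $T_yM$. We write $t^+=\max\{t,0\}$, and $a_k=\Omega(b_k)$ when $b_k=\mathrm O(a_k)$. The Lagrangian is $\mathcal L(w)=f(x)+y^\top c(x)$, and its gradient is

$$F(w)=\big(g(x)+A(x)y,\ c(x)\big).$$

At an iterate $w_k=(x_k,y_k)$, we abbreviate $f(x_k)$, $c(x_k)$ and $F(w_k)$ to $f_k$, $c_k$ and $F_k$.

## 2. Algorithm

The data are a point $w_0$, constants $\sigma_0>0$, $a,\tau\in(0,1)$ and $\ell\in\mathbb N$, and sequences $\zeta_k\ge0$, $r_k>0$, $\varepsilon_k>0$ that tend to zero. Initially $\lambda_0=y_0$ and $i_0=0$.

**Algorithm 1** (iteration $k$)

1. Let $\eta_k=\|c_k\|+\zeta_k$. The iteration is *successful* if
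$$\|c_k\|\le a\max\{\eta_{i_j}:(k-\ell)^+\le j\le k\}.\tag{2}$$
2. If it is successful, take $\lambda_{k+1}=y_k$, $i_{k+1}=k$, $0<\sigma_k^+\le\sigma_k$ and $s_k=\max\{\sigma_k^+,r_k\}$.
3. If not, take $\lambda_{k+1}=\lambda_k$, $i_{k+1}=i_k$, $0<\sigma_k^+\le\min\{\tau\sigma_k,r_k\}$ and $s_k=r_k$.
4. Find $w_{k+1}$ and $\sigma_{k+1}\in[\sigma_k^+,s_k]$ with $\|\Phi(w_{k+1},\lambda_{k+1},\sigma_{k+1})\|\le\varepsilon_k$.

In [3], Step 4 is carried out by a Newton step, followed if necessary by line-search iterations. We allow any procedure, and call the resulting sequence a *run*.

A run is *conservative* if $\sigma_k^+=\sigma_k$ at every successful iteration, which is the second strategy of [3]. It is *exact* if, for all $k\ge1$, $x_k$ is a global minimizer of $\mathcal L_{\sigma_k}(\cdot,\lambda_k)$ and $y_k=\lambda_k+c_k/\sigma_k$. The residual in Step 4 of an exact run is zero.

In every run $\lambda_k=y_{i_k}$. If $\{\zeta_k\}$ is nonincreasing, then $\|c_k\|\le a\zeta_k$ is sufficient for success.

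**Lemma 2.1** *The following properties hold for every run.*

(i) *Let $\bar r_k=\sup_{i\ge k}r_i$. If iteration $k$ is unsuccessful, then $\sigma_j\le\bar r_k$ for all $j>k$.*

(ii) *If $\{\sigma_k\}$ does not tend to zero, then $\inf\sigma_k>0$ and only finitely many iterations are unsuccessful.*

(iii) *Suppose that only finitely many iterations are unsuccessful. If $\zeta_k=\mathrm O(k^{-q})$ with $q>0$, then $\|c_k\|=\mathrm O(k^{-q})$. If the run is conservative, then $\{\sigma_k\}$ is eventually constant.*

*Proof* We always have $\sigma_{k+1}\le\max\{\sigma_k,r_k\}$, and $\sigma_{k+1}\le r_k$ after an unsuccessful iteration. This gives (i), as well as $\sigma_j\le\max\{\sigma_k,\bar r_k\}$ for all $j>k$. These two bounds imply (ii).

For (iii), choose $k_0>\ell$ such that, for $k\ge k_0$,

$$\|c_k\|\le a\max\{\|c_j\|+\zeta_j:k-\ell-1\le j<k\}.$$

Define $\beta_{k+1}=a^{1/(\ell+1)}(\beta_k+\zeta_k)$, with $\beta_0$ so large that $\|c_k\|\le\beta_k$ for $k\le k_0$. We have $\beta_k\ge a(\beta_j+\zeta_j)$ for $k-\ell-1\le j<k$, so $\|c_k\|\le\beta_k$ for all $k$ by induction. Solving the linear recursion gives $\beta_k=\mathrm O(k^{-q})$.

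In a conservative run, $\sigma_k\le\sigma_{k+1}\le\max\{\sigma_k,r_k\}$ for large $k$. Since $r_k\to0$, the last claim follows. ■

## 3. Global convergence analysis

We use three assumptions.

**A1** The restrictions of $f$ and $c$ to every ball are definable in a fixed polynomially bounded o-minimal structure on the real field.

**A2** The sequence $\{x_k\}$ lies in a closed ball $B$.

**A3** $\varepsilon_k=\mathrm O(k^{-1-\gamma})$ for some $\gamma\in(0,1]$.

Assumption A1 holds for real analytic data, with "definable" meaning globally subanalytic, and for $C^1$ semialgebraic data. Sets and functions described by first-order formulas in definable objects are definable. We also need the following facts; see [9] for (D1)–(D3) and [16] for (D4). Manifolds are embedded, and $\dim\emptyset=-1$.

**(D1)** A definable set is a finite disjoint union of definable $C^2$ manifolds and has the same dimension as its closure. A nonempty closed definable set $Z$ has a closed definable subset $Z_0$ of smaller dimension such that $Z\setminus Z_0$ is a $C^2$ manifold of dimension $\dim Z$.

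**(D2)** The critical values of a definable $C^1$ map between definable manifolds form a definable set of dimension smaller than that of the target.

**(D3)** For every definable $\phi:(0,1)\to(0,\infty)$, there is an integer $N\ge1$ such that $\phi(\alpha)>\alpha^N$ for all small $\alpha$.

**(D4)** (Thom stratification) Let $h$ be a definable $C^1$ function on an open set. That set has a finite partition into definable $C^1$ manifolds, called strata, on each of which $h$ has constant rank, with the following property. If points $w^j$ of a stratum $S'$ tend to a point $w$ of a stratum $S$, and $\ker\mathrm d(h|_{S'})(w^j)$ tends to a subspace $T$, then $\ker\mathrm d(h|_S)(w)\subset T$.

We first describe the directions in which a multiplier can move when the residual is small. Let $\Lambda$ be the set of pairs $(y,\xi)$ for which there are $x^j\in B$ and $y^j\to y$ with

$$0\ne c(x^j)\to0\qquad\text{and}\qquad\frac{F(x^j,y^j)}{\|c(x^j)\|}\to(0,\xi).\tag{3}$$

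Necessarily $\|\xi\|=1$. These directions are normal to any definable set, outside a subset of smaller dimension.

**Lemma 3.1** *Assume* A1. *Every nonempty closed definable set $Z\subset\mathbb R^m$ has a closed definable subset $Z'$ of smaller dimension such that $M=Z\setminus Z'$ is a $C^2$ manifold and*

$$y\in M,\ (y,\xi)\in\Lambda\quad\Longrightarrow\quad\xi\perp T_yM .$$

*Proof* Take $Z_0$ from (D1) and let $M_0=Z\setminus Z_0$. Apply (D4) to $\mathcal L$ on $B'\times\mathbb R^m$, where $B'$ is an open ball containing $B$. Partition the set $\{w\in B\times M_0:F(w)=0\}$ into finitely many definable manifolds $W$, each contained in a stratum.

Let $V$ be the union of the sets of critical values of the projections $W\to M_0$, $(x,y)\mapsto y$. By (D1) and (D2), the closed set $Z'=Z_0\cup\overline V$ has smaller dimension than $Z$. The set $M=Z\setminus Z'$ is open in $M_0$.

Let $y\in M$ and let $w^j=(x^j,y^j)$ satisfy (3). Along a subsequence, $w^j\to w=(x,y)$ with $x\in B$ and $F(w)=0$. Hence $w$ lies in one of the manifolds $W$, contained in a stratum $S$.

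The union of the open strata is dense and $F$ is continuous. After a small perturbation of the $w^j$ and a further extraction, we may thus assume that they lie in a single open stratum and that $F(w^j)/\|F(w^j)\|\to(0,\xi)$. The kernels of $\mathrm d\mathcal L(w^j)$ then tend to $(0,\xi)^\perp$. Since $F(w)=0$, the kernel of $\mathrm d(\mathcal L|_S)(w)$ is $T_wS$. By (D4),

$$T_wW\subset T_wS\subset(0,\xi)^\perp .$$

As $y\notin V$, the projection maps $T_wW$ onto $T_yM$. Therefore $\xi\perp T_yM$. ■

Let $t>0$. A pair $(y,y')$ of distinct points is a *$t$-step* if some $x\in B$ satisfies

$$0<\|c(x)\|\le t\qquad\text{and}\qquad\left\|\frac{F(x,y')}{\|c(x)\|}-\Big(0,\frac{y'-y}{\|y'-y\|}\Big)\right\|\le t .\tag{4}$$

The *links* of a finite sequence $z^0,\dots,z^J$ are the pairs $(z^{j-1},z^j)$, and its *length* is $\sum_j\|z^j-z^{j-1}\|$. The sequence is a *$t$-chain* if each link has length at most $t$ and the links that are not $t$-steps have total length at most $t$. A $t$-chain is a $t'$-chain for every $t'\ge t$.

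The next lemma is the main step of the analysis. It says that even a long chain has a small diameter.

**Lemma 3.2** *Assume* A1 *and let $Z\subset\mathbb R^m$ be closed and definable. There is an integer $N\ge1$ such that the following holds for all small $\delta>0$. If a $\delta^N$-chain has length at most $1/\delta$, and each of its points $z$ satisfies $\|z\|\le1/\delta$ and $d(z,Z)\le\delta^N$, then its diameter is at most $\delta$.*

*Proof* We use induction on $\dim Z$. The statement is vacuous for $Z=\emptyset$. Otherwise, take $Z'$ and $M$ from Lemma 3.1, and let $N'$ be the integer associated with $Z'$.

Write $\pi(y)$ for the point of $Z$ nearest to $y$, when it is unique. Near any $\bar y\in M$, the set $Z$ coincides with the $C^2$ manifold $M$. Hence $\pi$ is defined and $C^1$ near $\bar y$, and $\pi'(\bar y)$ is the orthogonal projector onto $T_{\bar y}M$ [10].

*Part 1.* For $\alpha\in(0,1)$ and $t>0$, let $P(\alpha,t)$ be the following property. Whenever

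$$\|y\|\le1/\alpha,\qquad d(y,Z)\le t,\qquad d(y,Z')\ge\alpha/2,\qquad\|y'-y\|\le t,$$

the map $\pi$ is defined at $y$ and $y'$, and

- $\|\pi(y')-\pi(y)\|\le2\|y'-y\|$;
- $\|\pi(y')-\pi(y)\|\le\frac{\alpha^2}{10}\|y'-y\|$ if $(y,y')$ or $(y',y)$ is a $t$-step.

This property is preserved when $t$ decreases. We claim that, for each $\alpha$, it holds for some $t>0$.

If not, there are violating pairs $(y^j,y'^j)$ for a sequence $t_j\to0$. Along a subsequence, both points tend to some $\bar y\in Z$ with $d(\bar y,Z')\ge\alpha/2$, so $\bar y\in M$. For large $j$, the map $\pi$ is defined at both points and

$$\pi(y'^j)-\pi(y^j)=\pi'(\bar y)(y'^j-y^j)+\mathrm o(\|y'^j-y^j\|).\tag{5}$$

The first inequality thus holds for large $j$, and it is the second that fails. The pairs are then $t_j$-steps in one order or the other. Along a further subsequence, $(y'^j-y^j)/\|y'^j-y^j\|$ tends to some $\xi$. By (4), $(\bar y,\xi)$ or $(\bar y,-\xi)$ belongs to $\Lambda$. Lemma 3.1 gives $\pi'(\bar y)\xi=0$, so (5) yields the second inequality for large $j$. This contradiction proves the claim.

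*Part 2.* The function

$$\phi(\alpha)=\sup\{t\in(0,\alpha/10]:P(\alpha,t)\text{ holds}\}$$

is definable, and it is positive by Part 1. By (D3), there is an integer $N''\ge1$ such that, for all small $\alpha$, we have $\alpha^{N''}\le\alpha/10$ and $P(\alpha,\alpha^{N''})$ holds. Set $N=N'N''$.

*Part 3.* Let $\delta$ be small, and put $\alpha=\delta^{N'}$ and $t=\delta^N$. Then $\alpha\le\delta$, $t\le\alpha/10$ and $P(\alpha,t)$ holds. Consider a chain as in the statement. If all its points are within $\alpha$ of $Z'$, the induction hypothesis gives the result.

Otherwise, some point $z^*$ of the chain satisfies $d(z^*,Z')>\alpha$. Follow the chain from $z^*$ in either direction. Suppose that all the points visited before a point $z$ are within $\alpha/2$ of $z^*$. They are then at distance at least $\alpha/2$ from $Z'$, so $P(\alpha,t)$ applies to every link between $z^*$ and $z$. Treating the $t$-steps and the other links separately, we obtain

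$$\|z-z^*\|\le2t+\|\pi(z)-\pi(z^*)\|\le2t+2t+\frac{\alpha^2}{10\delta}\le\frac\alpha2 .$$

By induction along the chain, all its points are within $\alpha/2$ of $z^*$. Its diameter is therefore at most $\alpha\le\delta$. ■

We now obtain a convergence result that does not depend on any particular feasibility test.

**Theorem 3.3** *Assume* A1. *Given a closed ball $B$ and $\gamma\in(0,1]$, there is $\theta\in(0,1)$ with the following property. Let $\{w_k\}$ and $\{\sigma_k\}$ satisfy $x_k\in B$, $\inf\sigma_k>0$,*

$$\|\Phi(w_k,y_{k-1},\sigma_k)\|=\mathrm O(k^{-1-\gamma})\qquad\text{and}\qquad\|c_k\|=\mathrm O(k^{-1+\theta}).$$

*Then $\{y_k\}$ converges to some $\bar y$, with $\|y_k-\bar y\|=\mathrm O(k^{-\theta})$. Moreover, $F(\bar x,\bar y)=0$ for every limit point $\bar x$ of $\{x_k\}$.*

*Proof* Take $N$ from Lemma 3.2 with $Z=\mathbb R^m$, and set $\theta=\gamma/(6N)$. With $\Delta_k=y_k-y_{k-1}$, the assumption on $\Phi$ reads

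$$F_k=(0,\sigma_k\Delta_k)+\mathrm O(k^{-1-\gamma}).\tag{6}$$

Hence $\|\Delta_k\|=\mathrm O(k^{-1+\theta})$ and $\|y_k\|=\mathrm O(k^\theta)$.

For a large integer $K$, put $\delta=K^{-2\theta}$ and $t=\delta^N=K^{-\gamma/3}$. The length of the sequence $y_K,\dots,y_{2K}$ and the norms of its points are $\mathrm O(K^\theta)$, and so are at most $1/\delta$. We show that this sequence is a $t$-chain. For $K<k\le2K$, both $\|\Delta_k\|$ and $\|c_k\|$ are $\mathrm O(K^{-5/6})$, and so are at most $t$. There are two kinds of indices.

*Case 1* $\|c_k\|\le K^{-1-\gamma/2}$. By (6), $\|\Delta_k\|=\mathrm O(K^{-1-\gamma/2})$. These links have total length $\mathrm O(K^{-\gamma/2})$, which is at most $t$.

*Case 2* $\|c_k\|>K^{-1-\gamma/2}$. Dividing (6) by $\|c_k\|$ gives

$$\frac{F_k}{\|c_k\|}=\Big(0,\frac{\sigma_k\Delta_k}{\|c_k\|}\Big)+\mathrm O(K^{-\gamma/2}).$$

The second block on the left is a unit vector. Thus $\sigma_k\|\Delta_k\|/\|c_k\|=1+\mathrm O(K^{-\gamma/2})$, and $(y_{k-1},y_k)$ satisfies (4) with $x=x_k$.

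Lemma 3.2 now bounds the diameter of $y_K,\dots,y_{2K}$ by $K^{-2\theta}$, for all large $K$. Summing over the blocks that start at $K,2K,4K,\dots$, we find

$$\sup_{k\ge K}\|y_k-y_K\|\le\frac{K^{-2\theta}}{1-2^{-2\theta}} .$$

This proves the convergence and the rate. The last assertion follows from $F_k\to0$. ■

Theorem 3.3 applies in particular to the classical method of multipliers with a fixed penalty and arbitrary stationary points of the subproblems. On an analytic problem with bounded primal iterates, its multipliers can fail to converge only if $\limsup k^{1-\theta}\|c_k\|=\infty$.

**Theorem 3.4** *Assume* A1–A3, *and let $\theta$ be as in Theorem* 3.3. *Suppose that $\zeta_k=\mathrm O(k^{-1+\theta})$, as is the case for $\zeta_k=1/(k+1)$. If $\{\sigma_k\}$ does not tend to zero, then $c_k\to0$, $\|y_k-\bar y\|=\mathrm O(k^{-\theta})$ for some $\bar y$, and $F(\bar x,\bar y)=0$ for every limit point $\bar x$ of $\{x_k\}$.*

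*Proof* By Lemma 2.1, $\inf\sigma_k>0$, $\lambda_k=y_{k-1}$ for large $k$, and $\|c_k\|=\mathrm O(k^{-1+\theta})$. Step 4 and A3 supply the remaining hypothesis of Theorem 3.3. ■

## 4. Asymptotic behaviour of the penalty parameter

We now exhibit a class of problems on which the harmonic relaxation is generous enough to keep the penalty parameter away from zero. Let

$$v(u)=\inf\{f(x):c(x)=u\}$$

be the value function of (1). It is proper whenever an exact run exists.

**A4** There is $b\ge0$ such that $h=v+\frac b2\|\cdot\|^2$ is convex.

For instance, A1 and A4 hold, with $b=0$, for any linear semidefinite program in standard form written in a square factor of its matrix variable.

Let $Y^*=-\partial h(0)$ be the multiplier set of the convexified problem. Thus $y\in Y^*$ means that $v(0)$ is finite and that $f+y^\top c+\frac b2\|c\|^2\ge v(0)$ on $\mathbb R^n$.

Put $\rho_k=1/\sigma_k$ and $z_k=y_k-bc_k$. In an exact run, for $k\ge1$, we have $v(c_k)=f_k$, and $c_k$ minimizes $h(u)+\lambda_k^\top u+\frac12(\rho_k-b)\|u\|^2$. Therefore

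$$-z_k\in\partial h(c_k).\tag{7}$$

The following estimate adapts Güler's analysis of the proximal point algorithm [12] to a convexified dual, in the spirit of [19]. Its proof is deferred to the appendix.

**Lemma 4.1** *Consider an exact run under* A4, *and let $y^*\in Y^*$. Let $k'<k$ be such that all iterations strictly between $k'$ and $k$ are successful and $\rho_j\ge4b$ for $k'<j\le k$. Then*

$$\|y_k-y^*\|^2+\frac14\Big(\sum_{j=k'+1}^k\rho_j\Big)^2\|c_k\|^2\le\|\lambda_{k'+1}-y^*\|^2 .$$

**Theorem 4.2** *Consider an exact conservative run under* A2 *and* A4. *Suppose that $r_k=\mathrm O(1/k)$ and that $\zeta_k\ge\kappa/(k+1)$ for some $\kappa>0$ and all $k$.*

(i) *If $Y^*\ne\emptyset$, then $\{\sigma_k\}$ is eventually constant.*

(ii) *Suppose in addition that* A1 *holds and $\zeta_k=\mathrm O(1/k)$. Then $\{\sigma_k\}$ is eventually constant if and only if $Y^*\ne\emptyset$. In that case $\{y_k\}$ converges to a point of $Y^*$.*

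*Proof* Suppose that $w_k\to(\bar x,\bar y)$ along a subsequence, with $c(\bar x)=0$. By (7), $h(u)\ge h(c_k)-z_k^\top(u-c_k)$ for all $u$. Since $h(c_k)\to f(\bar x)\ge h(0)$, we get $\bar y\in Y^*$. In view of A2,

$$c_k\to0\quad\Longrightarrow\quad\text{every limit point of }\{y_k\}\text{ lies in }Y^*.\tag{8}$$

To prove (i), suppose that infinitely many iterations are unsuccessful. Then $\rho_k\to\infty$. Lemma 4.1 with $k'=k-1$ gives, for large $k$,

$$\|y_k-y^*\|\le\|\lambda_k-y^*\|\qquad\text{and}\qquad\rho_k\|c_k\|\le2\|\lambda_k-y^*\| .$$

Since $\lambda_{k+1}\in\{\lambda_k,y_k\}$, the sequences $\{\lambda_k\}$ and $\{y_k\}$ are bounded and $c_k\to0$. By (8), $d(y_k,Y^*)\to0$.

The nondecreasing sequence $\{i_k\}$ tends to infinity. Otherwise the right-hand side of (2) would stay away from zero, and all late iterations would succeed. It follows that $d(\lambda_k,Y^*)\to0$.

Now let $k'<k$ be large consecutive unsuccessful indices. By Lemma 2.1(i),

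$$\sum_{j=k'+1}^k\rho_j\ge\frac{k-k'}{\bar r_{k'}}=\Omega\big(k'(k-k')\big)=\Omega(k).$$

Lemma 4.1 gives $k\|c_k\|=\mathrm O\big(d(\lambda_{k'+1},Y^*)\big)$, which tends to zero. But the failure of (2) implies $\|c_k\|>a\zeta_{i_k}\ge a\kappa/(k+1)$. This contradiction and Lemma 2.1(iii) prove (i).

Assertion (ii) follows from (i), Theorem 3.4 and (8), since an exact run satisfies Step 4 for any tolerances. ■

## 5. Sharpness of the results

We first characterize the admissible relaxations. The counterexample has linear, independent constraints and bounded multipliers. Its iterates are stationary points of the subproblems, but not minimizers.

**Theorem 5.1** *Let $\{\zeta_k\}$ be nonincreasing, with $\zeta_k\to0$ and $\zeta_k=\Omega(1/k)$. The following statements are equivalent.*

(a) *$\zeta_k=\mathrm O(k^{-q})$ for every $q<1$.*

(b) *For every analytic problem and every run satisfying* A2, A3 *and $\inf\sigma_k>0$, the sequence $\{y_k\}$ converges.*

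*Proof* Theorem 3.4 shows that (a) implies (b). Suppose that (a) fails. There is then $q\in(0,1)$ with $\zeta_K\ge K^{-q}$ for infinitely many $K$. Choose an integer $p\ge3$ with $qp<p-1$. For $x=(z,u,\omega)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^2$, let

$$f(x)=z_1^p(\sin\omega_1+z_2\sin\omega_2)-u^\top z,\qquad c(x)=u .$$

Given $y=(\mu,\nu)$ and signs $e,e'\in\{-1,1\}$, the gradient $\nabla_x\mathcal L$ vanishes at

$$z=y,\qquad u=\big(p\mu^{p-1}(e+e'\nu),\ e'\mu^p\big),\qquad\omega=\tfrac\pi2(e,e').$$

With this choice of $x_{k+1}$, the equation $\Phi(w_{k+1},y_k,1)=0$ becomes

$$\mu_{k+1}=\mu_k+p\mu_{k+1}^{p-1}(e+e'\nu_{k+1}),\qquad\nu_{k+1}=\nu_k+e'\mu_{k+1}^p.\tag{9}$$

The signs may be chosen afresh at each iteration.

*Part 1.* Let $|\nu_k|\le1/3$ and $0<\mu_k\le\bar\mu$, where $\bar\mu\le1/12$ is small. By Brouwer's theorem, (9) has a solution in the square of centre $y_k$ and half-side $\mu_k/2$. This solution satisfies $|\nu_{k+1}|\le3/8$ and $\mu_{k+1}/\mu_k=1+\mathrm O(\mu_k)$. For $U_k=\mu_k^{2-p}$, the mean value theorem gives

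$$U_{k+1}-U_k=-p(p-2)(e+e'\nu_{k+1})\big(1+\mathrm O(\mu_k)\big).$$

After reducing $\bar\mu$, we have $1\le-e(U_{k+1}-U_k)\le C$, where $C=2p^2$.

*Part 2.* Let $\beta=(p-2)/(p-1)$ and, for a constant $R>0$, define

$$T_k=\sup_{j\ge k}\big\{R\zeta_j^{-\beta}-(j-k)\big\}.$$

This is finite because $\zeta_j^{-\beta}=\mathrm o(j)$, and $R\zeta_k^{-\beta}\le T_k\le T_{k+1}\le T_k+1$.

Start from $x_0=0$, $U_0=T_0$ and $\nu_0=0$. Choose $e=-1$ if $U_k-T_k\le C+1$, and $e=1$ otherwise. Choose $e'=1$ until $\nu_k\ge1/4$, then $e'=-1$ until $\nu_k\le-1/4$, and so on. For large $R$, Part 1 and induction give

$$0\le U_k-T_k\le2C+1,\qquad\mu_k^{p-1}\le R^{-1/\beta}\zeta_k\le\bar\mu^{p-1},\qquad|\nu_k|\le\tfrac13 .$$

For large $R$ we also have $\|c_k\|\le2p\mu_k^{p-1}\le a\zeta_k$. We have thus built a bounded run with $\sigma_k=1$, zero residuals and only successful iterations.

*Part 3.* For large $K$ and $k\le K/2$, the terms with $j>K$ in the definition of $T_k$ are negative. Hence

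$$U_k\le R\zeta_K^{-\beta}+2C+1.\tag{10}$$

Along the indices $K$ with $\zeta_K\ge K^{-q}$, this gives

$$\sum_{k\le K/2}\mu_k^p=\Omega\big(K^{1-qp/(p-1)}\big)\to\infty .$$

By (9), $\nu_k$ crosses the interval $[-1/4,1/4]$ infinitely often, so (b) fails. ■

The same construction can be carried out with $\zeta_k=1/(k+1)$ and $p=3$. Then (10) with $K=2k$ gives $|\mu_k-\mu_{k-1}|=\Omega(1/k)$. The convergent sequence of Theorem 3.4 can therefore have infinite length, which rules out the usual finite-length argument.

The next example contradicts the assertion on $\sigma_k$ in [3, Theorem 3.3(i)], however Step 4 is carried out.

**Example 5.2** Let $f(x)=-x$ and $c(x)=x^2/2$, a problem without a Lagrange multiplier. Consider any conservative run with

$$w_0=(0,1),\qquad\sigma_0=1,\qquad r_k\le1,\qquad\sum\varepsilon_k\le\tfrac12,\qquad\zeta_k=12a^{-1}(k+1)^{-2/3}.$$

Iteration $0$ is successful. Suppose that iterations $0,\dots,k-1$ are successful. For $1\le j\le k$, we then have $\sigma_j=1$, $|x_jy_j-1|\le\frac12$ and $|y_j-y_{j-1}-c_j|\le\varepsilon_{j-1}$. Since $c_j\ge0$, it follows that

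$$\tfrac12\le y_j\le y_k+\tfrac12\le2y_k\qquad\text{and}\qquad\frac1{8y_j^2}\le c_j\le\frac9{8y_j^2}.$$

Thus $y_k\ge\sum_{j=1}^kc_j\ge k/(32y_k^2)$, and $c_k\le\frac98(32/k)^{2/3}\le a\zeta_{k-1}$. So iteration $k$ is successful as well. Consequently $\sigma_k=1$ for all $k$, while $y_k\to\infty$ and $x_k\to0$.

The inner iterations of [3] terminate on this problem when the Hessian approximation is the identity. This follows from [3, Theorem 2.3] and the coercivity of $\mathcal L_1(\cdot,\lambda)$.

**Example 5.3** Let $\zeta_k=(k+1)^{-q}$. The equivalence in Theorem 4.2(ii) fails for every positive $q\ne1$, already for polynomials in one variable and $b=0$.

*Case 1* $q<1$. Choose an even $p$ with $q<p/(p+1)$, and let $f(x)=-x^{p-1}/(p-1)$ and $c(x)=x^p/p$. The value function $v(u)=-(pu)^{1-1/p}/(p-1)$, $u\ge0$, is convex, and $Y^*=\emptyset$.

Start from $x_0=0$ and $y_0>0$, with $\sigma_k=1$. While the iterations succeed, (7) gives $x_k=1/y_k>0$ and $y_k=y_{k-1}+y_k^{-p}/p$. Hence $y_k^{p+1}-y_{k-1}^{p+1}\ge1/p$ and

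$$c_k\le\big(y_0^{p+1}+k/p\big)^{-p/(p+1)}.$$

For large $y_0$, this is at most $a\zeta_k$ for all $k$. The penalty parameter never changes, and $y_k\to\infty$.

*Case 2* $q>1$. Choose an odd $p\ge3$ with $p/(p-1)<q$, and let $f(x)=x^{p+1}/(p+1)$ and $c(x)=x^p/p$. The value function $v(u)=|pu|^{1+1/p}/(p+1)$ is convex, and $Y^*=\{0\}$.

In an exact conservative run with $y_0>0$, (7) gives $x_k=-y_k$ and $\lambda_k=y_k+y_k^p/(p\sigma_k)$, so $0<y_k\le y_0$. Suppose that $\sigma_k$ is eventually equal to some $\sigma>0$. Then $\lambda_k=y_{k-1}$ for large $k$, $y_k\to0$, and

$$y_k^{1-p}-y_{k-1}^{1-p}\to\frac{p-1}{p\sigma}.$$

This gives $|c_k|=\Omega(k^{-p/(p-1)})$, contrary to Lemma 2.1(iii). Hence $\sigma_k\to0$. The same argument applies to the unrelaxed test $\zeta_k=0$.

**Example 5.4** Assumption A1 cannot be replaced by smoothness. Consider the $C^\infty$ functions

$$c(x)=e^{-1/|x|},\qquad f(x)=-(1+1/|x|)\,e^{-1/|x|},$$

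extended by zero at the origin. Here $v(u)=u\log u-u$ on $[0,1)$.

Take $\zeta_k=1/(k+1)$, $\sigma_k=\sigma=a/2$ and $w_0=(0,-\log\sigma)$. While the iterations succeed, an exact run satisfies $|x_k|=1/y_k$, $c_k=e^{-y_k}$ and $\Delta_k=y_k-y_{k-1}=c_k/\sigma\in(0,1]$. Therefore

$$\sigma e^{y_k}-\sigma e^{y_{k-1}}=\frac{1-e^{-\Delta_k}}{\Delta_k}\ge\frac12 ,$$

which gives $c_k\le a/(k+2)$. Every iteration succeeds, and $y_k\to\infty$.

By Miller's theorem [17], an o-minimal structure on the real field that is not polynomially bounded defines the exponential function. Theorem 3.4 thus fails in every such structure.

**Example 5.5** One cannot take $\gamma=0$ in A3. For $f=0$ and $c(x)=x^2$, the choices $x_k=0$, $\sigma_k=1$ and $y_{k+1}=y_k+\varepsilon_k$ define a run. Its multipliers diverge when $\sum\varepsilon_k=\infty$.

## 6. Conclusion

On analytic problems, with bounded primal iterates and tolerances $\mathrm O(k^{-1-\gamma})$, the harmonic relaxation preserves the main guarantee of the classical feasibility test: a stable penalty parameter implies convergent multipliers. In the setting of Theorem 4.2, it also keeps the penalty parameter stable whenever a multiplier exists, which the unrelaxed test need not do. No other power of $k$ has both properties.

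This supports the choice $\zeta_k=r_k=1/(k+1)$ in SPDOPT-AL-LIN. That code, however, uses tolerances $\varepsilon_k\ge1/(k+1)$ for $k\ge1$, which would have to be tightened for Theorem 3.4 to apply.

We do not know whether A3 can be weakened to $\sum\varepsilon_k<\infty$. It would also be useful to have a version of Theorem 4.2 that does not require global minimization of the subproblems.

## Appendix. Proof of Lemma 4.1

*Proof* For $k'<j\le k$, define

$$G_j=h(0)-h(c_j)-z_j^\top c_j,\qquad E_j=G_j+\tfrac b2\|c_j\|^2 .$$

By (7), $G_j\ge0$. Since $-y^*\in\partial h(0)$, we also have $G_j\le(y^*-z_j)^\top c_j$. Using $\lambda_j=y_j-\rho_jc_j$ and $\rho_j\ge4b$, we obtain

$$\begin{aligned}\|\lambda_j-y^*\|^2-\|y_j-y^*\|^2&=2\rho_j(y^*-y_j)^\top c_j+\rho_j^2\|c_j\|^2\\&\ge2\rho_jE_j+\rho_j(\rho_j-3b)\|c_j\|^2\\&\ge2\rho_jE_j+\tfrac14\rho_j^2\|c_j\|^2 .\end{aligned}\tag{11}$$

Let $k'<j<k$. Then $\lambda_{j+1}=y_j$, so $z_{j+1}-z_j=(\rho_{j+1}-b)c_{j+1}+bc_j$. The monotonicity of $\partial h$ gives

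$$0\ge(z_{j+1}-z_j)^\top(c_{j+1}-c_j)=\frac{\rho_{j+1}}2\big(\|c_{j+1}\|^2-\|c_j\|^2\big)+\frac{\rho_{j+1}-2b}2\|c_{j+1}-c_j\|^2 .$$

Hence $\|c_{j+1}\|\le\|c_j\|$.

The subgradient inequality at $c_j$ gives $G_j-G_{j+1}\ge(z_{j+1}-z_j)^\top c_{j+1}$. Therefore

$$E_j-E_{j+1}\ge(\rho_{j+1}-2b)\|c_{j+1}\|^2+\tfrac b2\|c_j+c_{j+1}\|^2\ge\tfrac12\rho_{j+1}\|c_k\|^2 .$$

As $E_k\ge0$, we deduce that $2E_j\ge\|c_k\|^2\sum_{i=j+1}^k\rho_i$. We insert this bound in (11) and sum over $k'<j\le k$. The left-hand sides telescope, and

$$\|\lambda_{k'+1}-y^*\|^2-\|y_k-y^*\|^2\ge\|c_k\|^2\Big(\sum_{j<i}\rho_j\rho_i+\frac14\sum_j\rho_j^2\Big)\ge\frac14\Big(\sum_j\rho_j\Big)^2\|c_k\|^2 .$$

This is the announced inequality. ■
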